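\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Bounds for Multi-Category Learning\\ with the Trace Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether trace-norm regularization gives a classifier with many
categories the advantage it is known to give in multi-task learning. For
separable problems with balanced classes we determine three worst-case error
rates up to logarithmic factors. The separator of least trace norm gains
nothing. The penalized classifier gains something, but however it is tuned,
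its rate has a cube root where the multi-task bound has a square root.
Discarding a few classes, found by one singular value decomposition, gives
the minimax rate, which is no larger than the multi-task bound.
\end{abstract}

\section{Introduction}

This paper is about linear classifiers for $T$ categories, trained on $N=nT$
examples in the unit ball of a Hilbert space $H$. The assumption that the
categories share a representation is expressed by the class
\[
\mathcal{W}_{\tr}=\big\{W:H\to\R^T \;:\; \|W\|_{\tr}\le B\sqrt T\big\}.
\]
Maurer and Pontil \cite{MP16} bound its complexity, up to a logarithm, by
\begin{equation}\label{eq:MP}
\theta\left(\frac{B}{\sqrt{nT}}+B\sqrt{\frac{\lambda}{n}}\right).
\end{equation}
Here $\lambda$ is the largest eigenvalue of the covariance, $\theta=1$ for
$T$ tasks and $\theta=\sqrt T$ for $T$ categories. The Hilbert--Schmidt ball
of the same radius has complexity $\theta B/\sqrt n$. Since $\theta$ cancels
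in the quotient, they conclude that the trace norm is beneficial under the
same conditions in both settings.

For the usual multi-category losses, however, the Hilbert--Schmidt ball admits
a bound of order $B/\sqrt n$, without $\theta$ \cite{Lei19}. Up to logarithms
this is never worse than \eqref{eq:MP} with $\theta=\sqrt T$. So the
comparison leaves open whether the classifier returned by trace-norm
regularization has any better guarantee. There is reason for doubt. The
constraint allows a single weight vector of norm $B\sqrt T$. In multi-task
learning such a vector can spoil only its own task, but in multi-category
learning it competes for every input.

We settle the question for separable problems with balanced classes, by two
contributions.
\begin{itemize}
\item We prove a margin bound which depends on the diagonal of
$(WW^*)^{1/2}$, whose entries we call the leverages of the classes. A
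trace-norm penalty controls the leverages to some extent, and discarding the
classes of large leverage controls them better.
\item We prove matching lower bounds. In particular we construct a single
distribution on which the entire regularization path of the trace-norm machine
of Amit et al.\ \cite{Amit07} is suboptimal by a polynomial factor.
\end{itemize}

With $\psi=\min\{B\sqrt{\lambda/n},\,B/n\}$, the worst-case errors are, up to
logarithms and truncation at one,
\[
\begin{array}{ll}
\dfrac{B^2}{n} & \text{for the separator of least trace norm,}\\[3mm]
\min\Big\{\dfrac{B^2}{n},\ \Big(\dfrac{B^4}{nT}\Big)^{1/3}+\psi\Big\}
& \text{for the optimally tuned trace-norm penalty,}\\[3mm]
\min\Big\{\dfrac{B^2}{n},\ \Big(\dfrac{B^2}{nT}\Big)^{1/2}+\psi\Big\}
& \text{for the best of all learners.}
\end{array}
\]
The last rate is attained by a method without parameters: compute the
separator of least trace norm, and never predict a class whose leverage
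exceeds $\sqrt n$.

Section \ref{sec:2} describes the problem and the algorithms. Section
\ref{sec:3} states the bounds and explains the ideas behind them. The appendix
has the remaining proofs and a stronger form of the lower bound for the
penalty.

\subsection{Previous Work}

Multi-task bounds for the trace norm are given in \cite{MP13,MP16}, and for
regression with few examples per task in \cite{Boursier22}. For
multi-category learning, Lei et al.\ \cite{Lei19} obtain a logarithmic
dependence on $T$ at a fixed radius. In our normalization their bound is of
order $B/\sqrt n$. In the separable case the multi-class perceptron
\cite{CS03} gives $B^2/n$. Both bounds hold equally for the Hilbert--Schmidt
ball, and neither improves as $T$ grows or $\lambda$ decreases. Levy and
Abramovich \cite{Levy23} analyze a trace-norm penalty in a different setting,
a well specified logistic model of low rank and finite dimension.

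It is known that empirical risk minimizers can be suboptimal when there are
many classes \cite{Daniely15,DS14}. Recent sharp sample complexities
\cite{Cohen25,Pabbaraju26} are distribution-free, whereas the effects studied
here depend on the balance of the classes and on $\lambda$. We know of no
earlier determination of the rate of the trace-norm machine in this setting.

Several of our ideas come from matrix completion. The trace norm is vulnerable
to concentration on a few rows \cite{SalSre10}, and bounding the rows of the
factors is a known remedy \cite{SreShr05}. Our term $B/n$ is a relative of the
distribution-free bound in \cite{ShaSha14}. Lemma \ref{lem:cover} combines the
matrix exponentiated gradient method \cite{Tsuda05}, in the way it is used by
Hazan, Kale and Shalev-Shwartz \cite{Hazan12}, with Zhang's derivation of
covers from mistake bounds \cite{Zhang02}.

\section{Multi-Category Learning with the Trace Norm}\label{sec:2}

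Throughout, $H$ is separable and infinite dimensional, $T\ge3$, $N=nT\ge T$,
$B\ge1$ and $\Lambda=B\sqrt T$. The rows of $W:H\to\R^T$ are
$w_1,\dots,w_T\in H$, and $\|W\|_{2,2}$ is its Hilbert--Schmidt norm. The
letter $c$ denotes positive universal constants which may change from line to
line. We ignore questions of measurability.

\subsection{Distributions and Errors}

A sample $(x_i,y_i)_{i\le N}$ is drawn i.i.d.\ from a distribution $\mu$ on
$H\times\{1,\dots,T\}$. Its empirical measure is $\hat\mu$, and $\hat p_t$ is
the empirical frequency of class $t$. For a set $S$ of classes let
\[
h_{W,S}(x)=\arg\max_{t\in S}\ip{w_t}{x},
\]
with ties resolved in favour of the smallest index, and with an arbitrary
value if $S$ is empty. We write $h_W$ if $S$ contains all classes. The error
of a classifier is $\err(h)=\mu\{h(x)\ne y\}$. The margin of $W$ at $(x,y)$ is
$m_W(x,y)=\min_{t\ne y}\ip{w_y-w_t}{x}$.

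\begin{definition}\label{def:P}
For $0<\lambda\le1$ let $\mathcal P$ be the set of distributions such that
\begin{enumerate}
\item[(a)] $\|x\|\le1$ almost surely, and $\E\ip{v}{x}^2\le\lambda\|v\|^2$ for
all $v\in H$;
\item[(b)] every class has probability at most $2/T$;
\item[(c)] some $W\in\mathcal W_{\tr}$ has $m_W(x,y)\ge1$ almost surely.
\end{enumerate}
The worst-case error of a learner with output $\hat h$ is
$\mathcal E=\sup_{\mu\in\mathcal P}\E\,\err(\hat h)$.
\end{definition}

\subsection{The Trace-Norm Machine}

Let $\hat L(W)=\frac1N\sum_i(1-m_W(x_i,y_i))_+$ be the empirical hinge loss
\cite{CS01}. For $\alpha>0$ the machine of \cite{Amit07} computes
\[
\hat W_\alpha\in\arg\min_W\ \hat L(W)+\alpha\|W\|_{\tr}.
\]
The hard-margin solution $\hat W_0$ minimizes $\|W\|_{\tr}$ subject to
$\hat L(W)=0$. Our statements hold for every choice of minimizer. For
$\mu\in\mathcal P$, comparison with the separator in (c) gives
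\begin{equation}\label{eq:basic}
\|\hat W_\alpha\|_{\tr}\le\Lambda\quad\text{and}\quad
\hat L(\hat W_\alpha)\le\alpha\Lambda\qquad\text{for all }\alpha\ge0 .
\end{equation}

If $P$ and $Q$ are orthogonal projections on $\R^T$ and $H$, then
\begin{equation}\label{eq:pinch}
\|PWQ\|_{\tr}+\|(I-P)W(I-Q)\|_{\tr}\le\|W\|_{\tr},
\end{equation}
because the left side is the trace norm of $\frac12(W+(2P-I)W(2Q-I))$. Also
$\|PWQ\|_{\tr}<\|W\|_{\tr}$ unless $PWQ=W$, because no singular value
increases and the sum of their squares decreases. The margins on the sample
are unchanged by centering the rows or projecting them onto the span of the
inputs. Hence
\begin{equation}\label{eq:repr}
\text{the rows of $\hat W_\alpha$ sum to zero and lie in the span of }
x_1,\dots,x_N .
\end{equation}

\subsection{Leverage and Pruning}

\begin{definition}
The leverage of class $t$ is $a_t(W)=\big((WW^*)^{1/2}\big)_{tt}$. The pruned
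machine returns $h_{\hat W_0,S}$ with $S=\{t:a_t(\hat W_0)\le\sqrt n\}$.
\end{definition}

The leverages sum to $\|W\|_{\tr}$. Splitting each singular value evenly
between two factors gives $W=VU$, where $U:H\to\R^T$ and the rows $v_t$ of $V$
satisfy
\begin{equation}\label{eq:fact}
\|v_t\|^2=a_t,\qquad \|U\|_{2,2}^2=\|V\|_{2,2}^2=\|W\|_{\tr},\qquad
\|w_t\|^2\le a_t\|W\|_{\tr}.
\end{equation}

This factorization also shows which parameters are meaningful. A centered
separator has $\ip{w_y}{x}\ge1/2$ almost surely, while
$\E\ip{w_y}{x}\le\E\|v_y\|\|Ux\|\le B\sqrt{2\lambda}$ by Cauchy--Schwarz. So
$\mathcal P$ is empty unless $B^2\lambda\ge1/8$.

\section{Specific Bounds}\label{sec:3}

We begin with a bound for arbitrary $W$, then examine the effect of the
penalty, and end with the three rates. Recall that
\[
\psi=\min\Big\{B\sqrt{\frac\lambda n},\ \frac Bn\Big\}
=\min\Big\{\Lambda\sqrt{\frac\lambda N},\ \frac{\Lambda\sqrt T}{N}\Big\}.
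\]

\subsection{Classes of Bounded Leverage}

The next result needs neither balance nor separability.

\begin{theorem}\label{thm:margin}
Let $\mu$ satisfy condition (a), and let $a\ge1$ and $0<\delta<1$. With
probability at least $1-\delta$, every $W\in\mathcal W_{\tr}$ satisfies, with
$S=\{t:a_t(W)\le a\}$,
\[
\err(h_{W,S})\le 8\,\hat\mu\big\{m_W<\tfrac12\ \text{or}\ y\notin S\big\}
+c\Big(\frac{\Lambda a}{N}+\psi\Big)\ln^2N+c\,\frac{T+\ln(1/\delta)}{N}.
\]
\end{theorem}

The choice $a=\Lambda$ excludes no class and gives the known rate $B^2/n$. But
the average leverage is at most $\Lambda/T$, so a much smaller threshold still
retains most classes.

\subsection{The Effect of the Penalty}

\begin{lemma}\label{lem:lev}
Let $\alpha>0$ and $W=\hat W_\alpha$. If all $\|x_i\|\le1$, then
$\alpha\,a_t(W)\le\hat p_t\|w_t\|+1/T$ for every $t$.
\end{lemma}

\begin{proof}
Multiply $w_t$ by $1-\eta$ for a small $\eta>0$. This multiplies $v_t$ in
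\eqref{eq:fact} by $1-\eta$. Since
$\|VU\|_{\tr}\le(\|V\|_{2,2}^2+\|U\|_{2,2}^2)/2$ for any factors, the trace
norm falls by at least $(\eta-\eta^2/2)a_t$.

On an example of class $t$ the loss rises by at most $\eta\|w_t\|$. Consider
an example with $y\ne t$ and scores $z=Wx$. For small $\eta$ its loss can
change only if $1+z_t-z_y$ equals the loss. In that case $z_s\le z_t$ for all
$s\ne y$, and $z_y\le z_t+1$. The scores sum to zero by \eqref{eq:repr}, so
$z_t\ge-1/T$, and the loss rises by at most $\eta/T$. Use the optimality of
$W$ and let $\eta\to0$.
\end{proof}

Together with \eqref{eq:basic} and \eqref{eq:fact}, the lemma shows that for
$\mu\in\mathcal P$
\begin{equation}\label{eq:lev}
a_t(\hat W_\alpha)\le\max\Big\{\frac{4\hat p_t^2\Lambda}{\alpha^2},\
\frac{2}{\alpha T}\Big\}.
\end{equation}
A large $\alpha$ therefore keeps the leverages small, while a small $\alpha$
keeps the empirical loss small. The cube root comes from balancing the two.

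\subsection{Sharp Rates}

Define $r_{\rm hard}=\min\{1,B^2/n\}$ and
\[
r_{\rm soft}=\min\Big\{r_{\rm hard},\Big(\frac{B^4}{N}\Big)^{1/3}+\psi\Big\},
\qquad
r_{\rm opt}=\min\Big\{r_{\rm hard},\Big(\frac{B^2}{N}\Big)^{1/2}+\psi\Big\}.
\]

\begin{theorem}\label{thm:main}
There are universal constants $c_0$ and $c$ for which the following holds
whenever $B^2\lambda\ge c_0\ln^4T$ and $n\ge c_0\ln T$.
\begin{enumerate}
\item[(i)] The hard-margin machine has
$r_{\rm hard}/(c\ln^4T)\le\mathcal E\le c\,r_{\rm hard}\ln^2N$.
\item[(ii)] For some $\alpha=\alpha(B,\lambda,n,T)\ge0$ the trace-norm machine
has $\mathcal E\le c\,r_{\rm soft}\ln^2N$. For every rule which selects
$\alpha\ge0$ from the sample and these parameters, it has
$\mathcal E\ge r_{\rm soft}/(c\ln^4T)$.
\item[(iii)] The pruned machine has $\mathcal E\le c\,r_{\rm opt}\ln^2N$. Every
learner has $\mathcal E\ge r_{\rm opt}/(c\sqrt{\ln T})$.
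\end{enumerate}
\end{theorem}

The condition on $B^2\lambda$ exceeds the necessary one only by a logarithmic
factor. In the following comments we disregard such factors.
\begin{enumerate}
\item The minimax rate is at most \eqref{eq:MP} with $\theta=1$. So the
multi-task conditions for a benefit do carry over to many categories, as
proposed in \cite{MP16}, and the factor $\sqrt T$ can be avoided. Trace-norm
regularization by itself realizes only a part of this benefit.
\item If $\mathcal W_{\tr}$ is replaced by the Hilbert--Schmidt ball in
Definition \ref{def:P}, the minimax rate is $r_{\rm hard}$ (see Appendix
\ref{app:all}). Thus in the worst case the hard-margin machine makes no use of
the shared representation.
\item Let $\lambda=1/d$ and let $B^2$ be of order $d$. The numbers of examples
per class needed for a small error are
\[
d,\qquad\min\{d,\,1+d^2/T\},\qquad 1+d/T
\]
in cases (i), (ii) and (iii). The penalty only starts to help at $T=d$, where
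pruning has already reached its full effect. For $T=d^{3/2}$ the three numbers
are $d$, $\sqrt d$ and $1$.
\item There is a benefit even for $\lambda=1$, where \eqref{eq:MP} shows none.
The pruned machine needs $B+B^2/T$ examples per class, compared with $B^2$ for
the Hilbert--Schmidt ball.
\end{enumerate}

\noindent\emph{Idea of proof for the lower bound in (ii).}
We arrange some classes in a ladder. Each level has half as many classes as
the level below, and must produce scores twice as large in order to beat it on
its own inputs. Giving up a high level costs very little in classification
error, but in hinge loss it costs as much as giving up a low one. If $\alpha$
is small, the machine therefore fits the whole ladder and gives very large
weights to the few classes at the top. These weights then capture unseen
inputs of other classes. If $\alpha$ is large, the machine fails to
distinguish the members of a further group of classes, whose inputs are short.
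We choose the parameters so that every $\alpha$ falls under one of the two
cases.

\section{Conclusion}

For balanced separable problems the trace norm permits multi-category learning
at the multi-task rate or better. The hard-margin machine misses this gain and
the penalized machine obtains it only in part. In both cases the obstacle is a
small set of classes with large leverage, and removing them is enough to reach
the minimax rate.

We have not tried to optimize the logarithms. Theorem \ref{thm:margin} applies
to any training loss and to noisy data, but it has a constant factor in front
of the empirical term, and our matching bounds concern the separable case and
the hinge loss. We do not know whether the cube root is also necessary for the
softmax loss, or for a nonlinear hidden layer trained with weight decay.

\appendix
\section{Appendix}

\subsection{The Margin Bound}

The first lemma is a form of the classical double sample argument
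\cite{AB99}.

\begin{lemma}\label{lem:sym}
Let $(E_\omega,F_\omega)$ be a family of pairs of events. Suppose that for
every sequence of $2N$ examples with inputs in the unit ball there are at most
$e^M$ subsets of $\{1,\dots,2N\}$ with the following property: for each
$\omega$, one of them contains the indices of all examples in $E_\omega$, and
only indices of examples in $F_\omega$. Then with probability at least
$1-\delta$, for all $\omega$,
\[
\mu(E_\omega)\le8\hat\mu(F_\omega)+12\big(M+\ln(2/\delta)\big)/N .
\]
\end{lemma}

\begin{proof}
Put $u=12(M+\ln(2/\delta))\ge8$ and suppose the inequality fails for $\omega$.
By Chebyshev's inequality, with probability at least $1/2$ an independent
second sample has at least $N\mu(E_\omega)/2$ points in $E_\omega$. Then one
of the subsets has $k$ indices in the first sample and $k'\ge4k+u/2$ in the
second. In particular $k'-k\ge\frac35(k+k')$ and $k+k'\ge u/2$.

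Now swap corresponding examples of the two samples at random. For a fixed
subset, $k+k'$ is constant and $k'-k$ is a sum of at most $k+k'$ independent
signs. By Hoeffding's inequality the two inequalities hold with probability at
most $e^{-9u/100}$. The probability of failure is thus at most
$2e^{M-u/12}=\delta$.
\end{proof}

\begin{lemma}\label{lem:cover}
Let $g_1,\dots,g_r$ lie in the unit ball of a Hilbert space and let
$b,\tau\ge1$. There is a set of at most $(2r+1)^{400b\tau(1+\ln r)}$ vectors
$\tilde q\in\R^r$ such that, for every positive operator $A$ with
$\tr A\le\tau$, one of them satisfies
\[
\big|\min\{\ip{Ag_j}{g_j},b\}-\min\{\tilde q_j,b\}\big|\le\tfrac1{10}
\qquad\text{for all }j .
\]
\end{lemma}

\begin{proof}
Compress $A$ to the span of the $g_j$, which has dimension $d\le r$. Start
with $\tilde A=(\tau/d)I$, and write $q_j=\ip{Ag_j}{g_j}$ and
$\tilde q_j=\ip{\tilde Ag_j}{g_j}$. The relative entropy
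$\tr(A\ln A-A\ln\tilde A-A+\tilde A)$ is always nonnegative, and initially it
is at most $\tau(1+\ln d)$.

Suppose we add $\eta\,g_j\otimes g_j$ to $\ln\tilde A$. By the
Golden--Thompson inequality $\tr\,e^{X+Y}\le\tr(e^Xe^Y)$, the trace of
$\tilde A$ changes by at most $(e^\eta-1)\tilde q_j$. So the relative entropy
falls by at least $\eta q_j-(e^\eta-1)\tilde q_j$.

If the claim fails at $j$, there are two cases. Either $\tilde q_j\le b$ and
$q_j\ge\tilde q_j+\frac1{10}$, and we take $\eta=1/(20b)$. Or
$q_j+\frac1{10}\le\min\{\tilde q_j,b\}$, and we take $\eta=-1/(20b)$. As
$e^\eta-1\le\eta+\eta^2$, in both cases the decrease is at least
$|\eta|/10-\eta^2b=1/(400b)$. The process therefore stops after at most
$400b\tau(1+\ln r)$ steps, and each step is specified by an index and a sign.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:margin}]
We may assume $\Lambda a\le N$, since otherwise the bound is trivial. Let
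$F_W=\{m_W<\frac12\text{ or }y\notin S\}$ and fix $2N$ examples. We give one
argument for each term in the minimum defining $\psi$. Both produce
approximate scores $\tilde z_{ti}$ and a set of \emph{resolved} indices $i$,
such that
\begin{equation}\label{eq:approx}
|\tilde z_{ti}-\ip{w_t}{x_i}|\le\tfrac1{10}\qquad
\text{for all $t\in S$ and all resolved $i$.}
\end{equation}
Consider the set of $i$ such that either $y_i\notin S$, or $i$ is resolved and
$\tilde z_{ti}\ge\tilde z_{y_ii}-\frac15$ for some $t\in S\setminus\{y_i\}$. It
contains every resolved mistake of $h_{W,S}$, and it contains only examples in
$F_W$. To apply Lemma \ref{lem:sym} it remains to count these sets. There are
at most $2^T$ choices of $S$.

\medskip\noindent\emph{The term $\Lambda\sqrt{\lambda/N}$.}
Write $W=VU$ as in \eqref{eq:fact}, and put $\beta=\sqrt{N\lambda}$ and
$b=a+\beta+1$. The quadratic form $(e,x)\mapsto\|V^*e+Ux\|^2$ on
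$\R^T\oplus H$ has trace at most $2\Lambda$. At the $4NT$ vectors
$(e_t,\pm x_i)/\sqrt2$, where $e_t$ is the $t$-th basis vector, its values are
$q^\pm_{ti}=\frac12\|v_t\pm Ux_i\|^2$. They satisfy
\[
\ip{w_t}{x_i}=\tfrac12(q^+_{ti}-q^-_{ti}),\qquad
q^\pm_{ti}\le a_t+\|Ux_i\|^2 .
\]
Take $\tilde q$ from Lemma \ref{lem:cover} and set
$\tilde z_{ti}=\frac12(\tilde q^+_{ti}-\tilde q^-_{ti})$. Call $i$ resolved if
$\tilde q^\pm_{ti}\le b-\frac12$ for all $t\in S$ and both signs. Then
\eqref{eq:approx} holds, and every $i$ with $\|Ux_i\|^2\le\beta$ is resolved.
So Lemma \ref{lem:sym} applies to
$E_W=\{h_{W,S}(x)\ne y,\ \|Ux\|^2\le\beta\}$ with
$M=T+c\Lambda(a+\beta)\ln^2N$. By Markov's inequality
$\mu\{\|Ux\|^2>\beta\}\le\Lambda\lambda/\beta$. Both $\Lambda\lambda/\beta$
and $\Lambda\beta/N$ equal $\Lambda\sqrt{\lambda/N}$.

\medskip\noindent\emph{The term $\Lambda\sqrt T/N$.}
Write $W=V'U'+W''$, where $W''$ collects the singular values below $\sqrt T$,
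and $V',U'$ are the parts of $V,U$ which belong to the others. Then
$\|W''\|_{2,2}^2\le\Lambda\sqrt T$ and $\|U'\|_{2,2}^2\le\Lambda$. For
$t\in S$ the row $v'_t$ lies in the ball of radius $\sqrt a$ in $\R^k$, where
$k=\lfloor\Lambda/\sqrt T\rfloor$. Replace it by a nearest point $\tilde v_t$
of a $1/(20\sqrt\Lambda)$-net of this ball. This changes the scores by at most
$1/20$, and there are at most $(1+40\sqrt{\Lambda a})^{kT}$ possible outcomes.

Given the outcome, the new scores are $\ip{\Theta}{\phi_{ti}}$, where
\[
\Theta=(\sqrt a\,U',\,W''),\qquad
\phi_{ti}=(\tilde v_t\otimes x_i/\sqrt a,\ e_t\otimes x_i).
\]
Here $\|\Theta\|^2\le\Lambda a+\Lambda\sqrt T$ and $\|\phi_{ti}\|^2\le2$.
Start from $\tilde\Theta=0$. As long as
$|\ip{\Theta-\tilde\Theta}{\phi_{ti}}|>1/20$ for some $t\in S$ and some $i$,
add $\pm\phi_{ti}/40$ to $\tilde\Theta$, with the sign of this inner product.
Each step lowers $\|\Theta-\tilde\Theta\|^2$ by at least $1/800$. Thus there
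are at most $(4NT+1)^{800(\Lambda a+\Lambda\sqrt T)}$ final values, and
$\tilde z_{ti}=\ip{\tilde\Theta}{\phi_{ti}}$ satisfies \eqref{eq:approx} with
every $i$ resolved. Lemma \ref{lem:sym} applies to
$E_W=\{h_{W,S}(x)\ne y\}$ with $M=T+c(\Lambda a+\Lambda\sqrt T)\ln N$.
\end{proof}

\subsection{Upper Bounds for the Three Machines}

From now on the conditions of Theorem \ref{thm:main} are in force, with $c_0$
sufficiently large. They imply $B^2\ge c_0\ln^4T$ and $1/n\le\psi\le B^2/n$.
By Chernoff's inequality all $\hat p_t$ are at most $4/T$, except with
probability $Te^{-2n/3}\le3/n$. We apply Theorem \ref{thm:margin} with
$\delta=1/n$. The exceptional events and the last term of that theorem then
contribute at most $c\,\psi\ln N$ to the expected error. By \eqref{eq:basic}
every $\hat W_\alpha$ lies in $\mathcal W_{\tr}$.

\medskip\noindent(i) Take $a=\Lambda$. No class is excluded, the empirical
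term vanishes, and $\Lambda a/N=B^2/n$.

\medskip\noindent(ii) If $r_{\rm soft}=r_{\rm hard}$, take $\alpha=0$.
Otherwise $\epsilon=(B^4/N)^{1/3}<1$, and we take $\alpha=\epsilon/\Lambda$.
By \eqref{eq:basic} the margin is below $1/2$ on at most a fraction
$2\epsilon$ of the sample. By \eqref{eq:lev},
\[
\Lambda\,a_t(\hat W_\alpha)\le\max\{64B^4/\epsilon^2,\ 2B^2/\epsilon\}
=64N\epsilon\qquad\text{for all }t .
\]
So $a=\max\{1,64N\epsilon/\Lambda\}$ excludes no class. Since
$\Lambda/N\le B/\sqrt N\le\epsilon$, we have $\Lambda a/N\le64\epsilon$.

\medskip\noindent(iii) If $\sqrt n\ge\Lambda$, then nothing is pruned and
$r_{\rm opt}=r_{\rm hard}$, so (i) applies. Otherwise $B/\sqrt N\le B^2/n$,
and we take $a=\sqrt n$, which gives $\Lambda a/N=B/\sqrt N$. At most
$\Lambda/\sqrt n$ classes are pruned, and their total empirical frequency is
at most $4B/\sqrt N$. Finally $\min\{1,B/\sqrt N+\psi\}\le2r_{\rm opt}$. \qed

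\subsection{Lower Bounds for All Learners}\label{app:all}

Let $K=\lceil17\ln T\rceil$. By Hoeffding's inequality for random sign
vectors, $\R^K$ contains $T$ unit vectors whose pairwise inner products have
modulus at most $1/2$. We call them \emph{codewords} and denote them by
$\gamma$, with subscripts. Suppose $k$ classes receive weights
$\pm2\gamma/\zeta$, for codewords $\gamma$ and some $\zeta>0$. On an input
$\pm\zeta\gamma$, the classes with the same signed codeword score $2$ and all
others score at most $1$. These weights have rank at most $K$, so
\begin{equation}\label{eq:code}
\text{their trace norm is at most }2\sqrt{Kk}/\zeta .
\end{equation}
Different copies of $\R^K$ are placed in orthogonal subspaces of $H$, and the
vectors $\xi_j$ and $u_k$ below are orthonormal and orthogonal to all copies.
To verify condition (a), we use that the norm of a positive block operator is
at most the sum of the norms of its diagonal blocks.

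Put $\zeta_0=6\sqrt K/B$. In both of the following constructions an example is
\emph{easy} with probability $1-\epsilon$, where $\epsilon\le1/4$. Its label
$t$ is then uniform and its input is $\zeta_0\gamma_t$, in a copy reserved for
this purpose. By \eqref{eq:code}, separating the easy examples costs trace
norm at most $\Lambda/3$. They contribute at most $36K/B^2\le\lambda/4$ to the
covariance.

For the remaining \emph{hard} examples, group the classes into
$\lfloor T/2\rfloor\ge T/3$ pairs $(p,\pm)$. The input will determine $p$ and
the index of one of $D$ hidden signs, each index being equally likely, and
this sign selects the label within the pair. Each pair will get hard mass at
most $1/T$, so (b) holds. Draw the signs independently and uniformly. If
$N\epsilon\le D/2$, then the sign of a hard test example is absent from the
sample with probability at least $1/2$. Hence every learner has
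$\mathcal E\ge\epsilon/4$.

\medskip\noindent\emph{Signs shared between the pairs.}
Let
\[
\epsilon=\tfrac1{144}\min\{1,B^2/n,B/\sqrt N\},\qquad
q=\lceil\epsilon T\rceil,\qquad D=\lfloor\Lambda^2/(18q)\rfloor .
\]
A hard example has input $\zeta_0\gamma_p+\xi_j/2$ and label $(p,\sigma_j)$,
with $p\le q$ and $j\le D$ uniform and the codewords in a second copy. The
weights $2\gamma_p/\zeta_0\pm\sum_j\sigma_j\xi_j$ for the classes $(p,\pm)$
separate these examples with margin one. Their trace norm is at most
$\Lambda/3+\sqrt{2qD}\le2\Lambda/3$. The hard examples contribute at most
$\zeta_0^2+1/D\le\lambda/2$ to the covariance. Since
$D\ge\Lambda^2/(72\max\{1,\epsilon T\})$, we have $N\epsilon\le D/2$.
Therefore
\begin{equation}\label{eq:low1}
\mathcal E\ge\tfrac1{576}\min\{1,\,B^2/n,\,B/\sqrt N\}.
\end{equation}

\noindent\emph{Separate signs for each pair.}
Let
\[
\epsilon=\min\Big\{\frac14,\frac{\psi}{36\sqrt K}\Big\},\qquad
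G=\Big\lfloor\min\Big\{\frac{B}{3\sqrt K},\frac{B^2\lambda}{9K\epsilon}\Big\}
\Big\rfloor\ge1,\qquad \rho=\frac{3G\sqrt K}{B}\le1 .
\]
Take $G$ further copies of $\R^K$. A hard example has input
$\rho\gamma_p^{(g)}$, in copy $g$, and label $(p,\sigma_{pg})$, with $p$ and
$g$ uniform. In copy $g$ we give the weight $2\gamma_p^{(g)}/\rho$ to this
label. By \eqref{eq:code} the total trace norm is at most
$2G\sqrt{KT}/\rho=2\Lambda/3$. The covariance is block diagonal, and each new
block has norm at most $\epsilon\rho^2/G\le\lambda$. The choice of $\epsilon$
gives $G\ge6n\epsilon$, so $D\ge GT/3\ge2N\epsilon$. Therefore
\begin{equation}\label{eq:low2}
\mathcal E\ge\min\{1,\psi\}/(144\sqrt K).
\end{equation}
Together, \eqref{eq:low1} and \eqref{eq:low2} give the lower bound in Theorem
\ref{thm:main}(iii). \qed

\medskip
For the Hilbert--Schmidt ball, use all pairs in the first construction and
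give each its own signs $\sigma_{pj}$, $j\le\lfloor B^2/9\rfloor$. The
separator has Hilbert--Schmidt norm at most $\Lambda$, and $D$ is of order
$B^2T$. So every learner has worst-case error at least $r_{\rm hard}/c$. The
mistake bound $2\Lambda^2$ of the perceptron \cite{CS03} matches this.

\subsection{Lower Bounds along the Regularization Path}

\begin{theorem}\label{thm:path}
There are universal constants $c_1$ and $c$ with the following property.
Assume the conditions of Theorem \ref{thm:main}, and consider either of the
cases
\begin{enumerate}
\item[(H)] $\epsilon=r_{\rm hard}$ and $\mathcal A=\{0\}$,
\item[(S)] $\epsilon=\min\{r_{\rm hard},(B^4/N)^{1/3}\}$ and
$\mathcal A=[0,\infty)$.
\end{enumerate}
If $\epsilon T\ge c_1\ln^4T$, then there is $\mu\in\mathcal P$, with equally
likely classes, such that with probability at least $1/2$
\[
\err(h_{\hat W_\alpha})\ge\frac{\epsilon}{c\ln^4T}\qquad
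\text{simultaneously for all }\alpha\in\mathcal A .
\]
\end{theorem}

This implies the lower bounds in Theorem \ref{thm:main}(i) and (ii). Indeed,
if $\epsilon T<c_1\ln^4T$, then
$B/\sqrt N\ge\sqrt{\epsilon/T}\ge\epsilon/(c\ln^2T)$, and \eqref{eq:low1}
takes the place of Theorem \ref{thm:path}. The term $\psi$ is supplied by
\eqref{eq:low2}.

\begin{proof}
\emph{Parameters.} Let $m$ be the largest power of two not exceeding
$\kappa\epsilon T/K^3$, where $\kappa\le1/4$ is a small universal constant.
Put
\[
m'=\Big\lfloor\frac{m}{10^5K}\Big\rfloor,\qquad
\zeta=\frac{18\sqrt{Km}}{\Lambda},\qquad Z=800\sqrt K .
\]
Given $\kappa$, we choose $c_1$ so large that $m'\ge2$.

The ladder has levels $k=0,\dots,L$, with $s_k=s_02^{-k}$ classes at level
$k$. In case (H) let $L=0$ and $s_0=2$. In case (S) let $s_0=m$, and let $s_L$
be the least power of two with
\[
s_L\ge\max\{2,(12KZm/\Lambda)^2\}.
\]
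Then $s_L\le m$, because $B^2\ge c_0\ln^4T$. In both cases $L+2\le K$. Put
\[
R_k=\frac{\Lambda}{3K\sqrt{s_k}},\qquad J=\lfloor(R_L/Z)^2\rfloor .
\]
We have $R_L\ge R_0\ge2B/(3K)\ge Z$, so $J\ge\Lambda^2/(cK^3s_L)$. Moreover
$nm\le\kappa\Lambda^2/K^3$. In case (S) we also have
$nm^3\le\kappa^3\Lambda^4/K^9$ and $s_L\le\max\{2,cK^3m^2/\Lambda^2\}$. In both
cases, for $\kappa$ small enough,
\begin{equation}\label{eq:J}
J\ge4nm .
\end{equation}

\medskip\noindent\emph{The distribution.}
The label is uniform. Given the label, the input is as follows, where
$\sigma'$ is a uniform sign and $j$ is uniform in $\{1,\dots,J\}$,
independently.
\begin{itemize}
\item \emph{Ladder classes} $(k,p,\sigma)$, with $p\le s_k/2$ and
$\sigma=\pm1$, have
\[
x=\zeta\gamma_{0p}+\frac{\sigma u_0}{R_0}\quad(k=0),\qquad
x=\zeta\gamma_{kp}+2^kZ\Big(\frac{\sigma u_k}{R_k}
+\frac{\sigma'u_{k-1}}{R_{k-1}}\Big)\quad(k\ge1).
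\]
\item \emph{Exposed classes} $(p,\sigma)$, with $p\le m/2$ and $\sigma=\pm1$,
have
\[
x=\sigma\zeta\gamma_p+\frac{\sigma'}{2}\Big(\frac{u_L}{\sqrt J}+\xi_j\Big).
\]
\item There are $m'$ \emph{faint classes}, with $x=\zeta\gamma'_t$.
\item All remaining classes have $x=\zeta_0\gamma''_t$.
\end{itemize}
The $\gamma_{kp}$ and $\gamma_p$ are distinct codewords in one copy of $\R^K$,
and the $\gamma'_t$ and $\gamma''_t$ lie in two further copies. The first
three groups use at most $4m\le T$ classes.

\medskip\noindent\emph{Membership in $\mathcal P$.}
The component of $x$ along its codeword has norm at most $9\sqrt K/B\le1/2$.
At level $k\ge1$ the rest of $x$ has squared norm $3\cdot2^kZ^2/R_0^2$. This
is at most $3/16$, by the choice of $s_L$. Thus all inputs lie in the unit
ball.

On the codeword spaces the covariance has trace at most $81K/B^2$. On the span
of the $u_k$ it has trace at most $(1+3LZ^2)/R_0^2+1/J$, since level $k$ has
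probability at most $2^{-k}$. On the span of the $\xi_j$ it has norm at most
$1/J\le2Z^2/R_0^2$. So its norm is at most $cK^4/B^2\le\lambda$.

We build a separator from two parts. The first gives each class the weight in
\eqref{eq:code} for its signed codeword and its scale $\zeta$ or $\zeta_0$.
Its trace norm is at most
$6\sqrt{Km}/\zeta+2\sqrt{KT}/\zeta_0=2\Lambda/3$. It gives margin one against
every class, except between the twins $(k,p,\pm1)$, which it ties.

The second part gives $(k,p,\sigma)$ the weight $\sigma R_k\tilde u_k$, where
$\tilde u_k=u_k$ for $k<L$ and $\tilde u_L=u_L-J^{-1/2}\sum_j\xi_j$. Each
level has rank one, so the trace norm is at most
$\sum_k\sqrt{s_k}R_k\|\tilde u_k\|\le\Lambda/3$. This part vanishes on all
inputs outside the ladder. On a ladder input it gives the correct class a
maximal score, at least $1$, and gives its twin the negative of that score.
The sum of the two parts therefore satisfies (c).

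\medskip\noindent\emph{A typical sample.}
By Chernoff's inequalities, with probability at least
$1-Te^{-n/3}-2Te^{-n/16}\ge1/2$, every class occurs at most $2n$ times and
every ladder input has empirical frequency at least half its probability. Fix
such a sample. By \eqref{eq:J} at least half of the $\xi_j$ are orthogonal to
all its inputs. By \eqref{eq:repr} every $\hat W_\alpha$ vanishes on these
$\xi_j$. Let $W=\hat W_\alpha$ and $\alpha_0=4\zeta\sqrt{m'}/T$.

\medskip\noindent\emph{Large penalties.}
Suppose $\alpha>\alpha_0$. Let $P$ be the projection of $\R^T$ which replaces
the faint coordinates by their average. Let $Q$ be the projection of $H$ whose
kernel is the copy containing the $\gamma'_t$. Put $\Delta=(I-P)W(I-Q)$, with
rows $\Delta_t$.

On an example which is not faint, passing from $W$ to $PWQ$ only averages
scores of wrong classes, so the loss does not increase. On a faint example
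with label $t$ the loss of $PWQ$ is $1$. Averaging over the other faint
classes shows that the loss of $W$ is at least
$1-\frac{m'}{m'-1}\ip{\Delta_t}{x}\ge1-2\zeta\|\Delta_t\|$. Hence
\[
\hat L(PWQ)-\hat L(W)\le\frac{4\zeta}{T}\sum_{t\ \text{faint}}\|\Delta_t\|
\le\alpha_0\|\Delta\|_{\tr}.
\]
By \eqref{eq:pinch} the penalty falls by at least $\alpha\|\Delta\|_{\tr}$, so
optimality forces $\Delta=0$. Then all faint classes have the same score on
each faint input, and $\err(h_W)\ge(m'-1)/T$.

\medskip\noindent\emph{Small penalties: the ladder.}
Suppose $\alpha\in\mathcal A$ and $\alpha\le\alpha_0$. Then
$\|W\|_{2,2}\le\Lambda$ and $\hat L(W)\le s_0/(4T)$. In case (H) this is
because the loss is zero. In case (S) it follows from \eqref{eq:basic}, as
$\alpha_0\Lambda=72\sqrt{Kmm'}/T\le m/(4T)$. Let $\ell_k$ be the expected
hinge loss of $W$ under $\mu$, conditionally on level $k$. For our sample
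$\sum_k(s_k/T)\ell_k\le2\hat L(W)$, so
\begin{equation}\label{eq:ell}
\sum_{k=0}^L2^{-k}\ell_k\le\tfrac12 .
\end{equation}
Let $\bar w_{k\sigma}$ be the average of the rows $w_{(k,p,\sigma)}$ over $p$,
and put
\[
f_k=\frac{\ip{\bar w_{k,+}-\bar w_{k,-}}{u_k}}{2R_k}.
\]

At level $0$ the loss is at least
$1+\ip{w_{(0,p,-\sigma)}-w_{(0,p,\sigma)}}{x}$. When we average over $p$ and
$\sigma$, the codeword terms cancel and we get $\ell_0\ge1-2f_0$. So
$f_0\ge1/4$.

Levels $k\ge1$ occur only in case (S). There the loss is at least
$\ip{\bar w_{k-1,\sigma'}-w_{(k,p,\sigma)}}{x}$. Average over $p$, $\sigma$
and $\sigma'$. As the two signs are independent, the components along $u_k$
and $u_{k-1}$ contribute exactly $2^kZ(f_{k-1}-f_k)$. Any $s_k$ rows have
average norm at most $\Lambda/\sqrt{s_k}$, so the codeword contributes at
least $-2\zeta\Lambda/\sqrt{s_k}=-36\sqrt K\,2^{k/2}$. Thus
\[
f_{k-1}-f_k\le\frac{2^{-k}\ell_k+36\sqrt K\,2^{-k/2}}{Z}.
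\]
Summing and using \eqref{eq:ell} gives $f_0-f_L\le88\sqrt K/Z<1/8$. In both
cases, then, $f_L\ge1/8$.

\medskip\noindent\emph{Small penalties: the exposed classes.}
At least half of the $m/2$ exposed pairs satisfy
$\|w_{(p,+)}\|^2+\|w_{(p,-)}\|^2\le4\Lambda^2/m$. Fix such a $p$, and a $j$
with $W\xi_j=0$. Consider the four inputs $x_{\sigma\sigma'}$ with these
values of $p$ and $j$. We have
\begin{align*}
\frac14\sum_{\sigma,\sigma'}
\ip{\bar w_{L\sigma'}-w_{(p,\sigma)}}{x_{\sigma\sigma'}}
&=\frac{R_Lf_L}{2\sqrt J}-\frac\zeta2\ip{w_{(p,+)}-w_{(p,-)}}{\gamma_p}\\
&\ge\frac{Z}{16}-\frac{\sqrt2\,\zeta\Lambda}{\sqrt m}
\ \ge\ 50\sqrt K-26\sqrt K>0 .
\end{align*}
So on at least one of the four inputs some class of the top level scores
strictly higher than the correct class. It follows that
$\err(h_W)\ge\frac mT\cdot\frac12\cdot\frac12\cdot\frac14$.

For every $\alpha\in\mathcal A$ the error is therefore at least
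$\min\{m'-1,m/16\}/T\ge\epsilon/(cK^4)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Amit07} Y. Amit, M. Fink, N. Srebro, S. Ullman. Uncovering shared
structures in multiclass classification. ICML, 2007.

\bibitem{AB99} M. Anthony, P. Bartlett. \emph{Neural Network Learning:
Theoretical Foundations}. Cambridge University Press, 1999.

\bibitem{Boursier22} E. Boursier, M. Konobeev, N. Flammarion. Trace norm
regularization for multi-task learning with scarce data. COLT, 2022.

\bibitem{Cohen25} A. Cohen, L. Erez, S. Hanneke, T. Koren, Y. Mansour,
S. Moran, Q. Zhang. Sample complexity of agnostic multiclass classification:
Natarajan dimension strikes back. arXiv:2511.12659, 2025.

\bibitem{CS01} K. Crammer, Y. Singer. On the algorithmic implementation of
multiclass kernel-based vector machines. \emph{JMLR} 2, 2001.

\bibitem{CS03} K. Crammer, Y. Singer. Ultraconservative online algorithms for
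multiclass problems. \emph{JMLR} 3, 2003.

\bibitem{Daniely15} A. Daniely, S. Sabato, S. Ben-David, S. Shalev-Shwartz.
Multiclass learnability and the ERM principle. \emph{JMLR} 16, 2015.

\bibitem{DS14} A. Daniely, S. Shalev-Shwartz. Optimal learners for multiclass
problems. COLT, 2014.

\bibitem{Hazan12} E. Hazan, S. Kale, S. Shalev-Shwartz. Near-optimal
algorithms for online matrix prediction. COLT, 2012.

\bibitem{Lei19} Y. Lei, \"U. Dogan, D.-X. Zhou, M. Kloft. Data-dependent
generalization bounds for multi-class classification. \emph{IEEE Transactions
on Information Theory} 65, 2019. arXiv:1706.09814.

\bibitem{Levy23} T. Levy, F. Abramovich. Generalization error bounds for
multiclass sparse linear classifiers. \emph{JMLR} 24, 2023.

\bibitem{MP13} A. Maurer, M. Pontil. Excess risk bounds for multitask learning
with trace norm regularization. COLT, 2013.

\bibitem{MP16} A. Maurer, M. Pontil. Bounds for vector-valued function
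estimation. arXiv:1606.01487, 2016.

\bibitem{Pabbaraju26} C. Pabbaraju. The optimal sample complexity of
multiclass and list learning. arXiv:2604.24749, 2026.

\bibitem{SalSre10} R. Salakhutdinov, N. Srebro. Collaborative filtering in a
non-uniform world: learning with the weighted trace norm. NIPS, 2010.

\bibitem{ShaSha14} O. Shamir, S. Shalev-Shwartz. Matrix completion with the
trace norm: learning, bounding, and transducing. \emph{JMLR} 15, 2014.

\bibitem{SreShr05} N. Srebro, A. Shraibman. Rank, trace-norm and max-norm.
COLT, 2005.

\bibitem{Tsuda05} K. Tsuda, G. R\"atsch, M. Warmuth. Matrix exponentiated
gradient updates for on-line learning and Bregman projection. \emph{JMLR} 6,
2005.

\bibitem{Zhang02} T. Zhang. Covering number bounds of certain regularized
linear function classes. \emph{JMLR} 2, 2002.

\end{thebibliography}

\end{document}
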